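# When Every Stake Is Saturated: A Dichotomy for Confidence-Gated Oversight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which scoring rules let a principal screen perfectly when an agent is scored on its probability report and also gains from being approved. For binary outcomes, Lovén et al. (2026) and Lovén and Tarkoma (2026) show that a threshold on the report is first-best once the score carries enough weight. We prove that this guarantee fails with a third outcome. For every bounded continuous strictly proper score on three or more outcomes, there is one decision for which, *however heavily the score is weighted*, the best approval rule can earn an arbitrarily small fraction of the first-best value. A continuous score retains the guarantee for all decisions if and only if it penalizes infinitely every outcome reported as impossible, and it then screens perfectly at every weight. For the Brier score we identify which decisions fail. For these, the optimal loss at stake $\lambda$ is $\Theta(\lambda^{3/2})$ under regular type distributions, and no bounded number of approval levels guarantees a constant fraction of the optimum. For two outcomes we settle the saturated regime left open in both papers: we give the optimal gate for every type distribution, exclude affine gates, and bound the loss from thresholds by a tight logarithmic factor.

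**Keywords:** proper scoring rules, mechanism design, agent calibration, strategic classification, lower bounds

## 1 Introduction

### 1.1 The General Problem

Consider a coding agent that proposes a database migration. It reports the probabilities that the migration will succeed, abort cleanly, or corrupt data. A strictly proper scoring rule grades the report, and a gate uses the same report to decide whether the agent may proceed. The agent values approval, so it distorts what it says. The principal wants to approve exactly those migrations whose true expected payoff is positive.

Lovén et al. (2026) study this problem when the only outcomes are success and failure. Their Behavioral Credibility Trilemma comes with a positive result. Let $\lambda$ be the agent's stake in approval relative to the weight on the score, and let $p_{\min}$ be the break-even probability. Under the Brier score, a raised threshold sorts all types correctly when $\lambda\le(1-p_{\min})^2$. They call this the *unsaturated* regime. A principal can always enter it by weighting the score more heavily.

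We ask how far this result extends, both to more outcomes and to larger stakes.

### 1.2 The Dichotomy, Informally

Call a score *Cromwellian* if its penalty is infinite whenever the realized outcome was reported to have probability zero. The name follows Lindley's (1985) "Cromwell's rule". The log score is Cromwellian, while the Brier, power and spherical scores are bounded. The table shows when perfect screening is possible.

| Score | Two outcomes | Three or more outcomes |
|---|---|---|
| Cromwellian | Every decision, every stake | Every decision, every stake |
| Bounded | Every decision, all small stakes | For some decision, **no stake** |
| Any other | Every decision, all small stakes | For some decision, **no small stake** |

The two-outcome column is due to Lovén and Tarkoma (2026). The last column is Theorem 8.

### 1.3 Why a Third Outcome Matters

Take the Brier score and payoffs $(1,-1,-1)$, so that there is one way to succeed and there are two ways to fail. The belief $p^*=(\frac12,\frac12,0)$ breaks even. It can inflate to $(\frac12+a,\frac12-a,0)$ at expected cost $a^2$.

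The belief $b=(\frac12,\frac12-\frac a2,\frac a2)$ also breaks even, and it pays only $\frac34a^2$ for the same report. So if this report attracts types slightly better than $p^*$, it also attracts types slightly worse than $b$. To separate itself, $p^*$ would have to lower both failure probabilities, and one is already zero. The comparison holds at every scale $a$, so reweighting the score cannot repair it.

### 1.4 Contributions

1. **The dichotomy.** Theorem 8 characterizes the continuous scores that have an unsaturated regime for every decision. Its lower bound covers randomized and non-monotone gates chosen with knowledge of the type distribution.

2. **Standard scores.** Any decision with two harmful outcomes defeats the Brier, power and pseudospherical scores at every stake (Proposition 10). For the Brier score, Theorem 11 gives the exact criterion, the order of the loss, and an unbounded gap between finite-level and optimal gates.

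3. **The binary saturated regime.** Theorem 12 gives the optimal gate for every distribution and every bounded score. Proposition 13 excludes affine gates at every stake. These answer the questions of existence, closed form and non-affinity posed by Lovén et al. (2026). Corollary 14 quantifies what thresholds lose.

**Scope and equilibrium concept.** We keep the Stackelberg model of Lovén et al. (2026). The score is fixed, the principal commits to a gate, and the agent chooses only its report. Stakes are homogeneous, and every report is scored. Lower bounds hold under every way of breaking ties.

### 1.5 Paper Organization

Section 2 reviews earlier work. Section 3 proves the dichotomy, Section 4 treats standard scores, and Section 5 treats two outcomes. Sections 6 and 7 discuss the results and conclude. Appendix A proves the regularity facts we use.

## 2 Background and Related Work

### 2.1 Scored Reports with an Approval Stake

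The expert who receives both a proper score and a benefit from the resulting decision is due to Boutilier (2012), who restores truthfulness by compensating payments. Lovén et al. (2026) allow no such payments and optimize the gate.

The strongest design results we know for this model are those of Lovén and Tarkoma (2026). Their Theorem 4.5 extends first-best screening to every strictly proper binary score, using a *reserve report* that costs the marginal type exactly its stake. In the saturated regime, their Proposition 4.15 optimizes among gates that reject all unprofitable types, and the unrestricted problem is left open. They claim their design results only for scalar types. The gate in our Theorem 8(i) generalizes their reserve, and the ramp in Theorem 11(iii) generalizes their Bregman ramp.

### 2.2 Strategic Classification and Costly Screening

A gate is a strategic classifier (Hardt et al., 2016) whose manipulation cost is a Bregman divergence. Randomization can help such classifiers (Braverman and Garg, 2020).

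Trachtenberg and Rosenfeld (2025) show that, under Euclidean costs on $\mathbb R^d$, no deterministic classifier induces an acceptance region with a convex corner. Half-spaces can always be induced in their setting. Our blocked types are related to their reachability obstruction. We show that on the simplex the obstruction already arises for half-spaces, under every non-Cromwellian score, and that it survives randomization.

Perez-Richet and Skreta (2022, 2024) study approval with a falsifiable scalar score, and the later paper derives optimal mechanisms for concave and quadratic costs. Quadratic cost is the binary Brier cost, so that case of Theorem 12 overlaps with their work. Our theorem gives one formula for all bounded scores and all distributions. Its envelope and multiplier arguments follow the tradition of Myerson (1981). The use of many scales in Theorem 11(iii) follows the menu-size lower bounds of Hart and Nisan (2019).

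### 2.3 Convex Analysis of Proper Scores

We use the standard representation of scores by convex generators (Savage, 1971; Schervish, 1989). Cromwellian scores correspond to generators of Legendre type (Rockafellar, 1970), whose role in keeping Bregman projections away from the boundary is known (Bauschke and Borwein, 1997). Lemma 4 collects standard facts of this kind.

## 3 The Oversight Dichotomy

### 3.1 The Gated Problem with Several Outcomes

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Neighbourhoods and open sets are relative to $\Delta$. A point is *positive* if all its coordinates are positive.

**Definition 1 (Score).** A *score*, written as a loss, is a continuous map $\ell:\Delta\to[0,\infty]^n$ such that $L(p,r)=\sum_ip_i\ell_i(r)$ satisfies $L(p,p)<L(p,r)$ for all $r\ne p$. Here $0\cdot\infty=0$. Its generator and misreporting cost are
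$$G(p)=-L(p,p),\qquad D(p,r)=L(p,r)-L(p,p).$$
The score is *Cromwellian* if $r_i=0$ implies $\ell_i(r)=\infty$.

The Brier score is $\ell_i(r)=\frac12\|r-e_i\|^2$, with $D(p,r)=\frac12\|p-r\|^2$. For $n=2$ this is the normalization of Lovén et al. (2026).

**Definition 2 (Gated Problem).** A *decision* is a vector $u\in\mathbb R^n$ with entries of both signs, where $u_i$ is the principal's gain from approval under outcome $i$. A *gate* is an upper semicontinuous function $q:\Delta\to[0,1]$. An agent with stake $\lambda>0$ and private belief $p\sim F$ chooses a report $r(p)$ attaining
$$V(p)=\max_{r\in\Delta}\,\{\lambda q(r)-D(p,r)\}.$$
It is approved with probability $x(p)=q(r(p))$, and the principal earns $U_P=\mathbb E[x(p)\,u\cdot p]$. We write $\mathrm{OPT}$ for the supremum of $U_P$ over gates and measurable best responses. The first-best value is $\mathrm{FB}=\mathbb E[(u\cdot p)_+]$.

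In the notation of Lovén et al., $\lambda=w_AR^*/w_C$. Truthful reporting has nonnegative payoff, so
$$0\le V(p)\le\lambda x(p),\qquad D(p,r(p))\le\lambda x(p).\tag{1}$$
The principal's loss is
$$\mathrm{FB}-U_P=\mathbb E\big[(u\cdot p)_+(1-x(p))+(-u\cdot p)_+\,x(p)\big].\tag{2}$$

A type is *good*, *marginal* or *bad* according as $u\cdot p$ is positive, zero or negative. Put
$$B=\{p\in\Delta:u\cdot p\le0\},\qquad h(r)=\inf_{b\in B}D(b,r).$$
Thus $h(r)$ is the least cost of sending $r$ among types that are not good. Bad types are dense in $B$.

**Definition 3 (Perfect Screening and Collapse).** A gate is *perfect* if, under every best response, $x=1$ on good types and $x=0$ on bad types. Screening *collapses* at $(u,\lambda)$ if both of the following hold:

- (a) $\mathrm{OPT}<\mathrm{FB}$ for every $F$ with full support.
- (b) For every $\varepsilon>0$, some finitely supported $F$ has $\mathrm{FB}>0$ and $\mathrm{OPT}\le\varepsilon\,\mathrm{FB}$.

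**Lemma 4 (Regularity).** *Every score has the following properties.*

*(i) $G$ is continuous and strictly convex. $D$ is jointly lower semicontinuous, continuous in $r$, and jointly continuous wherever $\ell(r)$ is finite. The function $h:\Delta\to[0,\infty]$ is continuous and vanishes exactly on $B$.*

*(ii) If $b$ is bad and $h(r)\ge c$ for some $c\in(0,\infty)$, then $D(b,r)>c$.*

*(iii) If $\ell(p)$ and $\ell(r)$ are finite, and $p+sd\in\Delta$ for small $s>0$, then*
$$D(p+sd,r)=D(p,r)+s\,d\cdot(\ell(r)-\ell(p))+o(s).$$

*(iv) For $v\in\mathbb R^n$, the minimizer $R(v)$ of $v\cdot p+G(p)$ over $\Delta$ is unique and continuous in $v$. If the score is Cromwellian, then $\ell(R(v))=v+c\mathbf 1$ for some real $c$.*

The proof is in Appendix A.

### 3.2 The Leakage Lemma

**Definition 5 (Blocked Type).** Let $p^*$ be marginal, and let $N$ be a compact neighbourhood of $p^*$ on which $\ell$ is finite. The type $p^*$ is *blocked in $N$* if
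$$h(r)<D(p^*,r)\quad\text{for every }r\in N\setminus\{p^*\}.$$
Put $\lambda_N=\min\{D(p^*,r):r\notin\operatorname{int}N\}>0$, with $\lambda_N=\infty$ when $N=\Delta$.

Every misreport of a blocked type within $N$ is cheaper for some bad type. Approval offered to its good neighbours therefore leaks to bad types.

**Lemma 6 (Leakage Lemma).** *Let $p^*$ be blocked in $N$, and let $\lambda<\lambda_N$.*

*(i) For every $\varepsilon>0$ there are $\gamma>0$, a nonempty open set $O_0$ of good types, and nonempty open sets $O_1,\dots,O_m$ of bad types, such that every gate satisfies*
$$x(g)\le\varepsilon+\frac1\gamma\sum_{j=1}^mV(b_j)\qquad\text{for all }g\in O_0,\ b_j\in O_j.\tag{3}$$

*(ii) Screening collapses at $(u,\lambda)$.*

**Proof.** **Part (i).** For every $r\in N$, some bad type $b$ has
$$D(b,r)<\max\{\lambda\varepsilon,D(p^*,r)\}.$$
For $r\ne p^*$, this follows from Definition 5 and the density of bad types in $B$. For $r=p^*$, take $b$ close to $p^*$.

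The inequality persists near $r$. By compactness, finitely many bad types suffice for all of $N$, with a uniform positive gap. Since $D$ is uniformly continuous on $\Delta\times N$, these types have open neighbourhoods $O_1,\dots,O_m$ of bad types such that, for some $\gamma>0$,
$$\min_jD(b_j,r)\le\max\{\lambda\varepsilon,D(g,r)\}-\gamma\tag{4}$$
for all $r\in N$, all $b_j\in O_j$, and all $g$ near $p^*$.

By lower semicontinuity and $\lambda<\lambda_N$, every $g$ near $p^*$ also has $D(g,\cdot)>\lambda$ outside $N$. Let $O_0$ consist of the good types in an open neighbourhood of $p^*$ on which both properties hold.

Take $g\in O_0$ with $x(g)>\varepsilon$, and let $r=r(g)$. By (1), $r\in N$ and $\lambda q(r)\ge\max\{\lambda\varepsilon,D(g,r)\}$. By (4), some $b_j$ earns at least $\gamma$ by reporting $r$. Since $x(g)\le1$, this proves (3).

**Part (ii).** For (a), take $\varepsilon=\frac12$. If every $O_j$ with $j\ge1$ contains a type with $V<\gamma/(4m)$, then (3) gives $x\le\frac34$ throughout $O_0$. Otherwise (1) gives $x\ge\gamma/(4m\lambda)$ throughout some $O_j$. In both cases (2) is bounded below by a positive constant independent of the gate.

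For (b), fix $g\in O_0$ and $b_j\in O_j$. Put mass $w$ on $g$ and mass $(1-w)/m$ on each $b_j$. Choose $w>0$ so small that
$$\frac{w\lambda}{\gamma}\,u\cdot g\le\frac{1-w}m\,|u\cdot b_j|\quad\text{for every }j.$$
Then (1) and (3) give $U_P\le\varepsilon w\,u\cdot g=\varepsilon\,\mathrm{FB}$ for every gate. ∎

**Remark 7 (Richer mechanisms).** Suppose the agent first sends a free message, which selects a lottery over gates. It then sees the realized gate and reports. This includes the random report recommendations of Perez-Richet and Skreta (2024). Average (3) over the lottery chosen by $g$. Each $b_j$ could choose that lottery, so (3) holds for the whole mechanism. The bound $0\le V\le\lambda x$ also holds, and screening still collapses.

### 3.3 The Dichotomy Theorem

**Theorem 8 (Oversight Dichotomy).** *Let $\ell$ be a score on $n\ge3$ outcomes.*

*(i) If $\ell$ is Cromwellian, the gate $q(r)=\mathbf 1\{h(r)\ge\lambda\}$ is perfect for every decision $u$ and every stake $\lambda$.*

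*(ii) Otherwise there are a decision $u$ and $\lambda_0\in(0,\infty]$ such that screening collapses at $(u,\lambda)$ for every $\lambda<\lambda_0$. If $\ell$ is bounded, one can take $\lambda_0=\infty$.*

In part (ii), the decision is fixed before the stake. With two outcomes no such decision exists, for any score.

**Proof.** **Part (i).** The approved set is closed by Lemma 4(i). By Lemma 4(ii), every approved report gives a bad type a negative payoff, so bad types are rejected. We show that every good $p$ has an approved report $r$ with
$$D(p,r)\le(\lambda-h(p))_+.\tag{5}$$
Since $h(p)>0$, this report has positive payoff and beats every rejected report.

First let $p$ be positive. If $h(p)\ge\lambda$, take $r=p$. Otherwise put $r_t=R(\ell(p)-tu)$ for $t\ge0$, so that $r_0=p$. By Lemma 4(iv), there are constants $c_t$ such that
$$D(b,r_t)=D(b,p)-t\,u\cdot b+c_t\quad\text{for all }b\in\Delta.$$
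Setting $b=p$ gives $c_t=D(p,r_t)+t\,u\cdot p$. Minimizing over $b\in B$ gives $h(r_t)\ge h(p)+c_t$.

The function $c_t$ is continuous, starts at zero, and tends to infinity. Choose $t$ with $c_t=\lambda-h(p)$. Then $r_t$ is approved and satisfies (5).

For an arbitrary good $p$, take positive good types converging to $p$, and pass to a convergent subsequence of their reports. The limit is approved, and it satisfies (5) by Lemma 4(i).

**Part (ii).** We construct a blocked type as the best report of a fictitious agent whose belief has a negative coordinate.

After relabelling, there is a report $a$ with $a_n=0$ and $\ell_n(a)<\infty$. By continuity, we may assume $a_i>0$ for all $i<n$. Since $L(a,a)<\infty$, the vector $\ell(a)$ is finite. Let $N$ be a compact neighbourhood of $a$ on which $\ell$ is finite, taking $N=\Delta$ if $\ell$ is bounded.

For $\delta>0$, put
$$y=(1+\delta)a-\delta e_n,\qquad p^*\in\arg\min_{r\in N}\ y\cdot\ell(r).$$
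The coordinates of $y$ sum to one, and $y_n=-\delta$. Comparing $p^*$ with $a$ gives
$$(1+\delta)D(a,p^*)\le\delta\max_N\ell_n.$$
Hence $p^*\to a$ as $\delta\to0$. Fix $\delta$ so small that $p^*\in\operatorname{int}N$ and $p_i^*>0$ for all $i<n$.

*The point $p^*$ has $p_n^*=0$.* Otherwise $p'=(1-s)p^*+sy$ lies in $N\setminus\{p^*\}$ for small $s>0$. With $z=\ell(p')-\ell(p^*)$, strict properness gives $p'\cdot z<0<p^*\cdot z$. This forces $y\cdot z<0$, contradicting the choice of $p^*$.

*Choice of the decision.* Choose $u_1,\dots,u_{n-1}$, not all zero, with $\sum_{i<n}u_ip_i^*=0$. This is the only use of $n\ge3$. These entries take both signs, and $p^*$ is marginal for any $u_n$. Since $y_n<0$, we can make $u_n$ so negative that
$$u\cdot y\ge\max_iu_i.$$

*The type $p^*$ is blocked.* Let $r\in N\setminus\{p^*\}$, and put $b_s=p^*+s(r-y)$. Its last coordinate is $s(r_n+\delta)>0$, so $b_s\in\Delta$ for small $s>0$. Also $u\cdot b_s=s(u\cdot r-u\cdot y)\le0$, so $b_s\in B$.

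Let $z=\ell(r)-\ell(p^*)$. Strict properness gives $r\cdot z<0$, and the choice of $p^*$ gives $y\cdot z\ge0$. By Lemma 4(iii),
$$D(b_s,r)=D(p^*,r)+s\,(r-y)\cdot z+o(s)<D(p^*,r)$$
for small $s$. Lemma 6 now applies, with $\lambda_0=\lambda_N$. ∎

**Remark 9 (The log-score gate).** For the log score, $D$ is relative entropy, and the Gibbs variational formula gives
$$h(r)=-\ln\inf_{\theta\ge0}\sum_ir_ie^{-\theta u_i}.$$
The perfect gate therefore uses the report to compute the Chernoff bound on the probability of a nonpositive payoff. It approves when that bound is at most $e^{-\lambda}$.

## 4 Where Do Standard Scores Sit?

The decision in Theorem 8(ii) is tailored to the score. For familiar bounded scores, ordinary decisions already fail. Throughout this section, $u_1\ge\dots\ge u_n$.

### 4.1 Separable and Pseudospherical Scores

A bounded *separable* score has $G(p)=\sum_i\psi(p_i)$ with $\psi\in C^1[0,1]$ strictly convex. Its losses have the form $\ell_i(r)=c(r)-\psi'(r_i)$. Up to additive constants, examples include the Brier and power scores, and the smoothed log scores with $\psi(t)=(t+\delta)\ln(t+\delta)$ and $\delta>0$. A *pseudospherical* score has $\ell_i(r)=1-(r_i/\|r\|_\alpha)^{\alpha-1}$ with $\alpha>1$.

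**Proposition 10 (Two Failure Modes Suffice).** *Under a bounded separable or pseudospherical score, screening collapses at every stake for every decision with at least two negative entries.*

**Proof.** Put $j=n-1$, so that $u_1>0>u_j\ge u_n$. Let $p^*$ be the marginal type on the edge from $e_1$ to $e_j$. By Lemma 6, it suffices to show that $p^*$ is blocked in $\Delta$.

Suppose that $h(r)=D(p^*,r)$ for some $r\ne p^*$. Then $h(r)>0$, so $u\cdot r>0$. Put $z=\ell(r)-\ell(p^*)$. The directions $e_n-e_j$ and $e_j-e_1$ lead from $p^*$ into $B$, so Lemma 4(iii) gives $z_n\ge z_j\ge z_1$. Since $p^*\cdot z>0$, we have $z_n>0$.

For a pseudospherical score this is impossible, because $\ell_n(r)\le1=\ell_n(p^*)$.

For a separable score, $z_n\ge z_j$ says
$$\psi'(r_j)-\psi'(p_j^*)\ge\psi'(r_n)-\psi'(0)\ge0.$$
Hence $r_j\ge p_j^*$, and $u\cdot r\le u_1(1-r_j)+u_jr_j\le0$. This is again a contradiction. ∎

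### 4.2 The Brier Score

Let $\bar u$ be the average entry of $u$. Call $u$ *benign* if $u_{n-1}>0$ and $u_{n-1}\ge\bar u$. In words, only one outcome is harmful, and every other outcome is at least average. Every binary decision is benign.

**Theorem 11 (Limits of Brier Oversight).** *Use the Brier score, and suppose that $u$ has no zero entry.*

*(i) **Criterion.** If $u$ is benign, a threshold on $u\cdot r$ is perfect whenever $\lambda\le u_{n-1}^2/(2\|u-\bar u\mathbf 1\|^2)$. Otherwise screening collapses at every stake.*

*(ii) **Rate.** If $u$ is not benign and $F$ has a density bounded above and away from zero, then $\mathrm{FB}-\mathrm{OPT}=\Theta(\lambda^{3/2})$ as $\lambda\to0$.*

*(iii) **Finitely many levels.** If $u$ is not benign, then for every $\lambda>0$, $K\in\mathbb N$ and $\varepsilon>0$, there is an $F$ with $\mathrm{OPT}>0$ under which every gate taking at most $K$ values earns at most $\varepsilon\,\mathrm{OPT}$.*

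For $n=2$, the bound in (i) equals $(1-p_{\min})^2$. The constants in (ii) depend on $u$ and the density bounds.

**Proof.** Put
$$\sigma=\sqrt{2\lambda},\qquad\nu=\frac{u-\bar u\mathbf 1}{\|u-\bar u\mathbf 1\|},\qquad t(p)=\frac{u\cdot p}{\|u-\bar u\mathbf 1\|}.$$
Thus $t(p)$ is the signed distance to the marginal hyperplane, whose unit normal is $\nu$. The threshold gate $\mathbf 1\{t(r)\ge\sigma\}$ rejects every bad type. It approves a good type $p$ if $t(p)\ge\sigma$, or if $p^+=p+(\sigma-t(p))\nu$ lies in $\Delta$.

**Part (i).** Let $u$ be benign and $0<t(p)<\sigma$. For $i<n$ we have $\nu_i\ge0$, hence $p_i^+\ge0$. If $p_n^+<0$, then
$$\sigma\|u-\bar u\mathbf 1\|=u\cdot p^+\ge u_{n-1}(1-p_n^+)+u_np_n^+>u_{n-1}.$$
This contradicts the bound on $\lambda$, so the threshold gate is perfect.

Now let $u$ not be benign. Take $k=n$ if $u_{n-1}<0$, and $k=n-1$ otherwise. In both cases $\nu_k<0$, and the remaining payoffs take both signs. The marginal types with $p_k=0$ therefore contain a closed $(n-3)$-dimensional ball $\Gamma$ on which all other coordinates are at least some $\rho_0\in(0,1)$. For $n=3$, $\Gamma$ is a point.

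We claim that, for some $\kappa\in(0,1)$,
$$\operatorname{dist}(r,B)\le\kappa\|r-p^*\|\qquad(p^*\in\Gamma,\ r\in\Delta).\tag{6}$$
Let $\kappa_0=\max\{\nu\cdot d:\|d\|=1,\ d_k\ge0\}$. This is less than one because $\nu_k<0$.

If $r$ is good and $\|r-p^*\|\le\rho_0$, its projection $r-t(r)\nu$ has nonnegative $k$th coordinate and lies within $\rho_0$ of $p^*$. The projection is therefore in $B$, and
$$\operatorname{dist}(r,B)\le\nu\cdot(r-p^*)\le\kappa_0\|r-p^*\|.$$
The bound $\operatorname{dist}(r,B)\le\kappa_0\|r-p^*\|$ is trivial for $r\in B$. For more distant $r$, apply it at distance $\rho_0$ along the segment from $p^*$ to $r$. This gives $\operatorname{dist}(r,B)\le\|r-p^*\|-(1-\kappa_0)\rho_0$. Since $\Delta$ has diameter $\sqrt2$, (6) follows.

By (6), every $p^*\in\Gamma$ is blocked in $\Delta$, and Lemma 6 gives collapse.

We record a consequence for the remaining parts. Suppose that type $g$ reports $r$, and put $\rho=\sqrt{2\lambda x(g)}$. By (1), $\|r-g\|\le\rho$. Hence, for all $p^*\in\Gamma$ and $b\in\Delta$,
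$$\operatorname{dist}(r,B)\le\kappa\rho+\|g-p^*\|,\qquad V(b)\ge\tfrac12\big(\rho^2-\|b-r\|^2\big).\tag{7}$$

**Part (ii).** *Upper bound.* The threshold gate errs only on types with $0<t(p)<\sigma$ and $p_i<\sigma$ for some $i$. As $u$ has no zero entry, the hyperplanes $t=0$ and $p_i=0$ are transverse or disjoint. These types therefore have mass $O(\sigma^2)$, and each costs $O(\sigma)$.

*Lower bound.* Put $\theta=(1-\kappa)/8$ and $s=\theta\sigma/2$, and take $\sigma$ small enough that $s\le1$. Let $E$ be either $B$ or $A=\{p\in\Delta:u\cdot p\ge0\}$. For $e\in E$, the scaled copy $E[e]=e+s(E-e)$ lies in $E$ and within $\theta\sigma$ of $e$. A change of variables gives
$$\int_{E[e]}|u\cdot p|\,dp\ge s^n\int_E|u\cdot p|\,dp.\tag{8}$$

Fix a gate and $p^*\in\Gamma$. If $x<\frac14$ throughout $A[p^*]$, that set contributes $\Omega(\sigma^n)$ to (2).

Otherwise apply (7) to some $g\in A[p^*]$ with $x(g)\ge\frac14$, so that $\sigma/2\le\rho\le\sigma$. A point $b_0\in B$ nearest to its report $r$ satisfies
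$$\|b_0-r\|\le\kappa\rho+\theta\sigma\le\rho-3\theta\sigma.$$
Every $b\in B[b_0]$ then has $\|b-r\|\le\rho-2\theta\sigma$, and so
$$\lambda x(b)\ge V(b)\ge\theta\sigma\rho\ge\theta\lambda.$$
By (8), the set $B[b_0]$ contributes $\Omega(\sigma^n)$ to (2).

In both cases the loss occurs within $2\sigma$ of $p^*$. The set $\Gamma$ contains $\Omega(\sigma^{-(n-3)})$ points at mutual distance at least $5\sigma$. Summing over them gives $\Omega(\sigma^3)$.

**Part (iii).** Fix $p^*\in\Gamma$ and a good type $g_0$. For $j=1,\dots,m$, put $g_j=p^*+2^{-j}(g_0-p^*)$. Give $g_j$ mass $w4^j/(u\cdot g_j)$, and spread the remaining mass uniformly over $B$. We choose the small number $w>0$ after $m$.

The ramp $q=\min\{1,h/\lambda\}$ rejects all bad types, by Lemma 4(ii). It gives
$$x(g_j)\ge V(g_j)/\lambda\ge q(g_j)\ge c4^{-j},\qquad c=\min\{1,t(g_0)^2/(2\lambda)\}.$$
Thus $\mathrm{OPT}\ge cwm$.

Now take any gate with $U_P\ge0$. By (1),
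$$\int_B|u\cdot b|\,V(b)\,dF(b)\le\lambda w\sum_{j\le m}4^j.$$
The function $V$ is nonnegative and $\sqrt2$-Lipschitz. Hence $\max_BV\to0$ as $w\to0$, uniformly over such gates. Choose $w$ so that $2\max_BV\le4^{-m}$.

Apply (7) to $g_j$. It yields
$$\rho\le\operatorname{dist}(r,B)+2^{-m}\le\kappa\rho+3\cdot2^{-j}.$$
So $x(g_j)\le C4^{-j}$, where $C=9/(2\lambda(1-\kappa)^2)$.

The types $g_j$ that share an approval level $v>0$ contribute at most
$$wv\sum_{j:\,4^j\le C/v}4^j\le\tfrac43Cw.$$
A gate with $K$ values thus earns at most a fraction $4CK/(3cm)$ of $\mathrm{OPT}$. Take $m$ large. ∎

## 5 The Saturated Regime with Two Outcomes

### 5.1 The Optimal Gate

Let $n=2$, let the score be bounded, and identify a type with its success probability $p\in[0,1]$. The derivative $G'$ is the failure loss minus the success loss, so it is continuous and strictly increasing. With $\mu=dG'$,
$$D(p,r)=G(p)-G(r)-G'(r)(p-r)=\int_p^r(s-p)\,\mu(ds).$$
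The measure $\mu$ is finite and atomless. For the Brier score, $\mu(ds)=2\,ds$.

We replace $u\cdot p$ by any bounded measurable benefit $\Lambda(p)$ that is negative below $p_{\min}\in(0,1)$ and nonnegative from $p_{\min}$ on. This includes the two-valued benefit of Lovén et al. (2026). In this section, types $p\ge p_{\min}$ are called good. Assume that $\Lambda$ takes each strict sign with positive probability. Put
$$\eta_0=\max\{0,\mathbb E\Lambda\}<\mathrm{FB},\qquad W(t)=\mathrm{FB}-\int_{(t,p_{\min})}|\Lambda|\,dF\quad(0\le t\le p_{\min}).$$
Here $\eta_0$ is the value of the best constant gate. The value $W(t)$ comes from approving all good types and the bad types above $t$. It is nondecreasing and right-continuous in $t$, hence upper semicontinuous. Define
$$\varphi_\eta(s)=\max_{0\le t\le s\wedge p_{\min}}(s-t)(W(t)-\eta),\qquad J(\eta)=\eta+\frac1\lambda\int_0^1\varphi_\eta\,d\mu.\tag{9}$$
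For $\eta\le\mathrm{FB}$, taking $t=s\wedge p_{\min}$ shows that $\varphi_\eta\ge0$.

**Theorem 12 (Optimal Saturated Oversight).** *If $\lambda>D(p_{\min},1)$, then*
$$\mathrm{OPT}=\min_{\eta_0\le\eta\le\mathrm{FB}}J(\eta).$$
*With ties broken in the principal's favour, the optimum is attained by a continuous nondecreasing gate*
$$q(r)=q_0+\frac1\lambda\int_0^r(s-\tau(s))\,\mu(ds),\tag{10}$$
*where $\tau$ is a nondecreasing selection of maximizers in (9) at a minimizing $\eta$. The proof specifies $\tau$ and $q_0$.*

**Proof.** **Upper bound.** Take any gate and best response. Adding the incentive constraints of two types shows that $r(\cdot)$ is nondecreasing. The function $V+G$ is a maximum of affine functions with bounded slopes, and has subgradient $G'(r(p))$ at $p$. Hence
$$V(p)+G(p)=V(0)+G(0)+\int_0^pG'(r(t))\,dt.\tag{11}$$

Let $P(s)$ be the length of the interval $\{p:r(p)<s\}$. By Fubini's theorem, the integral in (11) equals $pG'(r(p))-\int_0^{r(p)}P\,d\mu$. Substituting into $\lambda x(p)=V(p)+D(p,r(p))$ gives
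$$\lambda x(p)=V(0)+\int_0^{r(p)}(s-P(s))\,\mu(ds).$$
Define $Q(r)$ by replacing $r(p)$ with $r$ on the right, dividing by $\lambda$, and truncating to $[0,1]$. Then $Q$ is continuous, $x(p)=Q(r(p))$, and
$$Q(r')-Q(r)\le\frac1\lambda\int_r^{r'}(s-P(s))_+\,\mu(ds)\qquad(r<r').\tag{12}$$

Let $\bar r$ maximize $Q$ on $[r(p_{\min}),1]$, and put $\tilde Q(r)=\min_{[r\wedge\bar r,\,\bar r]}Q$. This function is continuous and nondecreasing. It also satisfies (12). Indeed, if $r<r'\le\bar r$ and $\tilde Q(r)<\tilde Q(r')$, then $\tilde Q(r)=Q(s)$ for some $s\in[r,r']$, while $\tilde Q(r')\le Q(r')$.

Bad types have $x(p)\ge\tilde Q(r(p))$, and good types have $x(p)\le\tilde Q(1)$. Every type above $P(s)$ reports at least $s$. Therefore, for $\eta\in[\eta_0,\mathrm{FB}]$,
$$
\begin{aligned}
U_P&\le\tilde Q(0)\,\mathbb E\Lambda+\int W(P(s)\wedge p_{\min})\,d\tilde Q(s)\\
&\le\eta\,\tilde Q(1)+\frac1\lambda\int\big(W(P(s)\wedge p_{\min})-\eta\big)_+(s-P(s))_+\,\mu(ds)\\
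&\le J(\eta).
\end{aligned}
$$

**Value of the gate (10).** Let $\tau$ be nondecreasing with $0\le\tau(s)\le s\wedge p_{\min}$. Put $m(\tau)=\lambda^{-1}\int_0^1(s-\tau(s))\,\mu(ds)$. Then (10) is a gate whenever $0\le q_0\le1-m(\tau)$.

Up to a term independent of $r$, type $p$ earns $\int_0^r(p-\tau(s))\,\mu(ds)$. So $r=1$ is a best response for good types. For bad types, $\sup\{s:\tau(s)<p\}$ is a best response, with $\sup\emptyset=0$. Fubini's theorem gives
$$U_P=q_0\,\mathbb E\Lambda+\frac1\lambda\int_0^1(s-\tau(s))W(\tau(s))\,\mu(ds).\tag{13}$$

**Attainment.** Let $\eta$ minimize $J$ on $[\eta_0,\mathrm{FB}]$. Let $\tau^-(s)$ and $\tau^+(s)$ be the least and greatest maximizers in (9). The objective has increasing differences in $(s,t)$, and the feasible interval increases with $s$. Under these two conditions the extreme maximizers are nondecreasing (Topkis, 1978).

As a function of $\eta$, $\varphi_\eta(s)$ is a maximum of affine functions with slopes $t-s$. By upper semicontinuity, limits of maximizers are maximizers. Its right and left derivatives are therefore $\tau^+(s)-s$ and $\tau^-(s)-s$. Dominated convergence gives
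$$J'_\pm(\eta)=1-m(\tau^\pm).$$

We have $m(\tau^+)\le1$. For $\eta<\mathrm{FB}$, this follows from minimality. For $\eta=\mathrm{FB}$, we have $\tau^+(s)=s\wedge p_{\min}$, so $m(\tau^+)=D(p_{\min},1)/\lambda<1$. There are now two cases.

- If $\eta=\eta_0$, take $\tau=\tau^+$ and $q_0=(1-m(\tau))\mathbf 1\{\mathbb E\Lambda>0\}$.
- If $\eta>\eta_0$, minimality also gives $m(\tau^-)\ge1$. Let $\tau$ equal $\tau^-$ below a switching point and $\tau^+$ from that point on. This selection is nondecreasing. Since $\mu$ is atomless, some switching point gives $m(\tau)=1$. Take $q_0=0$.

In both cases $q_0\,\mathbb E\Lambda+\eta\,m(\tau)=\eta$, so (13) equals $J(\eta)$. ∎

### 5.2 Affine Gates and Thresholds

**Proposition 13 (Non-Affinity at Every Stake).** *In the setting of Section 5.1, no affine gate is optimal for any $\lambda>0$.*

**Proof.** If the slope is nonpositive, then $x$ is nonincreasing, so $U_P\le x(p_{\min})\,\mathbb E\Lambda\le\eta_0$. For small $a>0$, choose $r_0>p_{\min}$ with $D(p_{\min},r_0)=\lambda a$. The gate
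$$(1-a)\mathbf 1\{\mathbb E\Lambda>0\}+a\,\mathbf 1\{r\ge r_0\}\tag{14}$$
earns $(1-a)\eta_0+a\,\mathrm{FB}>\eta_0$.

If the slope is positive, every type $p<1$ strictly inflates, because $D(p,r)=o(r-p)$. Thus $x$ is nondecreasing, and $V$ is continuous and nondecreasing by (11). The lowest type $p_0$ in the support of $F$ has $V(p_0)<\lambda x(p_0)$. Choose $t\in(p_0,p_{\min})$ with $V(t)<\lambda x(p_0)$, and replace $q$ by $\max\{q,V(t)/\lambda\}$.

Types $p\ge t$ keep their reports and approval probabilities. Types in $[p_0,t)$ can optimally report truthfully, and then receive $V(t)/\lambda<x(p)$. They are bad and have positive mass, so the principal strictly gains. ∎

Let $\mathrm{THR}$ be the best value of a two-level gate $q_0+a\mathbf 1\{r\ge r_0\}$ with $a\ge0$. Put
$$M=1+\tfrac12\ln\frac1{1-p_{\min}}.$$

**Corollary 14 (Price of a Threshold).** *Under the binary Brier score, $\mathrm{OPT}\le(M+1)\,\mathrm{THR}$ at every stake. For $\lambda\ge1$, $\mathrm{OPT}\le M\,\mathrm{THR}$, and equality is attained for some $F$ under the two-valued benefit.*

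**Proof.** In the unsaturated regime a threshold is first-best, so assume saturation. The maximum of $(s-t)/(1-t)^2$ over $0\le t\le s\wedge p_{\min}$ is attained at $\tau(s)=(2s-1)_+\wedge p_{\min}$. Integrating over its three pieces gives
$$2\int_0^1\frac{s-\tau(s)}{(1-\tau(s))^2}\,ds=\frac14+\frac12\ln\frac1{1-p_{\min}}+\frac34=M.\tag{15}$$

For $t\le p_{\min}$, use (14) with $a=\min\{1,(1-t)^2/\lambda\}$ and $r_0=t+\sqrt{\lambda a}$. This gives
$$a\,(W(t)-\eta_0)\le\mathrm{THR}-\eta_0.$$
Whether $a=1$ or $a<1$, it follows that $W(t)-\mathrm{THR}\le\lambda\,\mathrm{THR}/(1-t)^2$. By (15), $J(\mathrm{THR})\le(M+1)\,\mathrm{THR}$. If $\lambda\ge1$, then $a=(1-t)^2/\lambda$ for every $t$, and
$$J(\eta_0)\le\eta_0+M(\mathrm{THR}-\eta_0)\le M\,\mathrm{THR}.$$

For equality, give $F$ atoms at $0$ and $p_{\min}$ and a density proportional to $(1-t)^{-3}$ between them. Choose the masses so that $W(t)=C/(1-t)^2$ for some $C>0$, and $\mathbb E\Lambda\le0$.

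A two-level gate has cutoff type $t=r_0-\sqrt{\lambda a}$. If $t<0$, it earns at most zero. Otherwise $a\le(1-t)^2/\lambda$, and it earns at most $aW(t\wedge p_{\min})\le C/\lambda$. The gate (10), with $q_0=0$ and the above $\tau$, is feasible because $m(\tau)\le1/\lambda\le1$. By (13) and (15), it earns $MC/\lambda$. ∎

## 6 Discussion

### 6.1 Implications for Oversight

**The choice of score matters.** With two outcomes, any strictly proper score screens perfectly once it has enough weight. With more outcomes, only Cromwellian scores have this property for every decision. This gives a reason to prefer the log score to the Brier score favoured by Lovén et al. (2026).

**Thresholds depend on binary outcomes.** Under the binary Brier score, two approval levels are within a factor $M+1$ of optimal for every distribution and stake. For the payoffs $(1,-1,-1)$, no fixed number of levels gives any finite factor.

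### 6.2 Limitations

**Size of the loss.** Collapse is a worst-case statement about ratios, and its witnesses have small first-best value. For a fixed regular distribution, the Brier loss is positive but vanishes at the rate in Theorem 11(ii). We do not determine the optimal multi-outcome Brier gate or the rates for other scores.

**Fixed, continuous score.** The lower bounds do not cover a principal who can charge for approval, or who can redesign the score for each decision, for example by eliciting only the expected payoff. Discontinuous scores are also outside the theorem.

**Cost of the positive result.** The perfect gate needs a known stake, a risk-neutral agent and unbounded penalties. It sorts types correctly while still inducing misreports, so it does not remove the trilemma.

## 7 Conclusion

The unsaturated-regime guarantee extends beyond binary outcomes exactly for Cromwellian scores, and for them it holds at every stake. Every bounded continuous score has a decision for which all stakes are saturated. With two outcomes, the saturated problem has an explicit solution, and an affine gate is never optimal.

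## Appendix A. Proof of Lemma 4

**Part (i).** Strict properness makes $L(p,p)$ finite, so $\ell$ is finite at positive reports. Each term $p_i\ell_i(r)$ is continuous in $r$ and jointly lower semicontinuous. Hence $L(p,p)$ is lower semicontinuous.

It is also the infimum of the finite linear functions $L(\cdot,r)$ over positive $r$. So it is upper semicontinuous and concave, and strict properness makes the concavity strict. The claims about $G$ and $D$ follow.

The function $h$ is upper semicontinuous as an infimum of continuous functions. It is lower semicontinuous, and its infimum is attained, because $D$ is jointly lower semicontinuous and $B$ is compact. Thus $h(r)=0$ exactly when $r\in B$.

**Part (ii).** Since $h(r)>0$, the point $r$ is good. So $b'=(1-s)b+sr$ is marginal for some $s\in(0,1)$. Convexity of $D(\cdot,r)$ gives $c\le D(b',r)\le(1-s)D(b,r)$.

**Part (iii).** For $b=p+sd$,
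$$D(b,r)-D(p,r)=s\,d\cdot(\ell(r)-\ell(p))+D(b,p).$$
By continuity of $\ell$,
$$0\le D(b,p)\le D(b,p)+D(p,b)=s\,d\cdot(\ell(p)-\ell(b))=o(s).$$

**Part (iv).** Uniqueness and continuity follow from (i) and compactness. Put $r=R(v)$. For positive $p$, let $r_s=(1-s)r+sp$. Properness and the minimality of $r$ give
$$s\big(L(p,r_s)-L(r,r_s)\big)\le G(r)-G(r_s)\le s\,v\cdot(p-r).$$
Divide by $s$ and let $s\to0$. This yields $L(p,r)-L(r,r)\le v\cdot(p-r)$.

So $\ell(r)$ is finite, and $r$ is positive because the score is Cromwellian. The inequality now reads $(p-r)\cdot(\ell(r)-v)\le0$ for every positive $p$. This forces $\ell(r)-v$ to be a multiple of $\mathbf 1$. ∎
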